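# Conjugate Gradients or Full Recovery: The Cost of a Sparse Newton Step in Hessian–Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sparse quasi-Newton methods based on automatic differentiation have two resources: the sparsity pattern of the Hessian and exact Hessian–vector products. We study how many products any randomized method needs, in exact arithmetic, to compute a Newton step with relative error $\varepsilon\le 1/2$ in the energy norm, when the Hessian is positive definite with condition number at most $\kappa\ge2$. Conjugate gradients need $O(\sqrt\kappa\ln(1/\varepsilon))$ products, and $d+1$ products recover the whole Hessian, where $d$ is the degeneracy of the pattern. We prove that for every chordal pattern the better of these two methods is optimal up to an absolute constant. For an arbitrary pattern on $n\ge3$ variables with $d\ge(\kappa t\ln n)^C$, where $C$ is an absolute constant, we prove that no method using $t$ products improves the conjugate gradient error bound by more than a factor $O(\kappa)$ in worst-case root mean square.

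**Keywords:** sparse quasi-Newton method; automatic differentiation; conjugate gradient method; chordal graph; oracle complexity

**MSC:** 65K05; 65F10; 90C53; 68Q17

## 1. Introduction

Consider the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $f$ is twice continuously differentiable. Suppose that a graph $G$ on $\{1,\dots,n\}$ is known such that the off-diagonal entries of $\nabla^2f$ vanish outside the edges of $G$. The Newton step at a point $x_k$ solves

$$Ax=b,\qquad A=\nabla^2f(x_k),\quad b=-\nabla f(x_k). \tag{2}$$

Automatic differentiation gives a product $Av$ at about the cost of a gradient, so it is natural to count products.

Sparse quasi-Newton methods try to turn the knowledge of $G$ into faster convergence. Toint [1] imposed the pattern on the secant update. Yamashita [2] kept the approximation positive definite by matrix completion on a chordal graph, and Dai and Yamashita [3] extended the analysis to Broyden's convex family. Cao and An [4] replaced the secant condition by an exact tangent condition, computed by automatic differentiation, and established local superlinear convergence. These results are asymptotic. They leave open how much the pattern can save before the asymptotic regime begins.

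For positive definite $A$ with condition number at most $\kappa$, there are two classical ways to solve (2). The first ignores the pattern: $t$ steps of the conjugate gradient (CG) method [5] give a relative error in the energy norm of at most

$$2\tau^t,\qquad \tau=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{3}$$

The second ignores the condition number and recovers $A$ from products, in the manner of Powell and Toint [6]. It needs at most $d+1$ products, where $d$ is the degeneracy of $G$. Musco and Ramesh [7] recently showed that degeneracy also governs sparse matrix approximation, up to logarithmic factors. A sparse quasi-Newton method lies between these two approaches, since it learns part of the Hessian while it iterates. The question is whether such a method can be much better than both.

Known lower bounds do not answer this question. Nemirovski and Yudin [8] showed that CG is optimal in order among deterministic methods for dense matrices. Work on randomized methods includes the eigenvalue bounds of Simchowitz, El Alaoui and Recht [9]. Braverman et al. [10] proved that linear systems need $\sqrt\kappa/\operatorname{polylog}\kappa$ products, up to $\kappa\approx n^2$. Building on Chewi et al. [11], Dereziński, Epperly and Meyer [12] obtained the bound $(\frac14-o(1))\sqrt\kappa\ln(1/\varepsilon)$ for relative residual $\varepsilon$. Their dimension is polynomially large in $\kappa$, and they raise the case of smaller dimensions as a question. All these constructions rely on a dense, rotationally invariant block, which a prescribed pattern need not contain.

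Our contribution consists of two lower bounds. Let $Q(G,\kappa,\varepsilon)$ be the number of products that the best randomized method needs to reach relative error $\varepsilon$ in the energy norm with probability $2/3$.

Firstly, we settle the question for the chordal patterns used in [2–4]. If $G$ is chordal with clique number $\omega$, then for all $\kappa\ge2$ and $0<\varepsilon\le1/2$,

$$Q(G,\kappa,\varepsilon)=\Theta\big(\min\{\omega,\ \sqrt\kappa\ln(1/\varepsilon)\}\big), \tag{4}$$

with absolute constants. To our knowledge, (4) is new even for dense matrices, where $\omega=n$. It has no logarithmic loss and no restriction on the dimension.

Secondly, we treat arbitrary patterns, including those without short cycles. If $n\ge3$ and $d\ge(\kappa t\ln n)^C$, every method that uses $t$ products has worst-case root mean square error at least

$$\tau^t/(C\kappa). \tag{5}$$

Thus the exact rate $\tau$ in (3) is optimal on every such pattern. The proof replaces rotational invariance by an entropy recursion.

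When $f$ is quadratic, a function value, a gradient and a tangent evaluation each cost one product. Both bounds therefore apply to every sparse quasi-Newton method, whatever its update, directions, line search or memory.

Section 2 gives the model and the upper bound. Section 3 proves (4), and Section 4 proves (5). Section 5 contains the conclusions.

## 2. The Model, an Algorithm and Related Properties

Throughout, $\kappa\ge2$, $0<\varepsilon\le1/2$ and $L=\sqrt\kappa\ln(1/\varepsilon)$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. We use

$$2/\sqrt\kappa\le\ln(1/\tau)\le3/\sqrt\kappa. \tag{6}$$

An *instance* is a pair $(A,b)$ with $b\ne0$, where $A$ is symmetric positive definite, has pattern $G$, and has condition number at most $\kappa$. A *method* knows $G$, $\kappa$ and $b$. It chooses vectors $v_1,\dots,v_t$, receives the products $Av_j$, and returns $\hat x$. Each choice is a measurable function of $b$, the earlier answers and an independent random seed. The error is

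$$r=\frac{\|\hat x-A^{-1}b\|_A}{\|A^{-1}b\|_A},\qquad \|v\|_A^2=v^TAv.$$

We define $Q=Q(G,\kappa,\varepsilon)$ as the least $t$ for which some method has $\Pr(r\le\varepsilon)\ge2/3$ on every instance.

The degeneracy $d$ is the largest minimum degree of a subgraph of $G$. The vertices can be ordered so that each has at most $d$ later neighbors. For a chordal graph, a perfect elimination ordering shows that $d=\omega-1$.

**Algorithm 1** (Conjugate gradients or full recovery)

- **Step 0.** Put $t_0=\lceil\ln(2/\varepsilon)/\ln(1/\tau)\rceil$. If $t_0\le d+1$, return the result of $t_0$ CG steps from the origin.
- **Step 1.** Compute $Av_j$ for $v_j=(1^j,2^j,\dots,n^j)^T$, $j=0,\dots,d$.
- **Step 2.** Visit the rows of $A$ in the above order. By symmetry, each row has at most $d+1$ entries that are still unknown. Find them from a Vandermonde system.
- **Step 3.** Return $A^{-1}b$.

**Lemma 1.** *We have $1\le Q\le\min\{d+1,3L\}$.*

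**Proof.** The upper bound follows from Algorithm 1, (3) and (6). No vector has error at most $1/2$ for both $(I,b)$ and $(4I,b)$, so $Q\ge1$. □

**Lemma 2.** *For each integer $s\ge1$, there is a method with $s(Q+1)$ products such that, on every instance,*

$$\mathbb E\ln\max\{r,\varepsilon^s\}\le\tfrac{2s}{3}\ln\varepsilon.$$

**Proof.** Start at the origin and repeat the following $s$ times. Apply an optimal method to the current residual, multiply the resulting correction by $A$, and accept the correction if it lowers $\frac12x^TAx-b^Tx$. The error never increases. In each round it is multiplied by at most $\varepsilon$ with conditional probability at least $2/3$. Hence $r\le\varepsilon^X$, where $X\le s$ and $\mathbb EX\ge2s/3$. □

Our hard instances will be random. We may therefore fix the seed, prove the lower bound for deterministic methods, and average over the seed. They will also be supported on a subgraph of $G$, with spectrum in a fixed interval centered at a number $z$. We extend them to $G$ by adding a block $zI$ to $A$ and zeros to $b$.

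## 3. The Optimal Bound for Chordal Patterns

Let $U$ be a Haar-distributed unitary matrix of order $m$, and let $0<\rho<1$. We first bound how well a method can approximate

$$y=(I-\rho U)^{-1}e_1$$

by forward queries $v\mapsto Uv$ and backward queries $v\mapsto U^*v$.

We may assume that each query reveals a new direction. After $j$ queries, $U=U_j+U'$, where $U_j$ is a known partial isometry of rank $j$. The unknown part $U'$ maps $\mathcal I_j=\ker U_j$ onto $\mathcal O_j=\ker U_j^*$. By Haar invariance and induction, $U'$ is conditionally uniform among such isometries. A one-sided real version of this fact is the hidden Haar theorem of [12].

A forward query chooses a unit vector $s\in\mathcal I_j$ and receives a uniform unit vector $u\in\mathcal O_j$. A backward query chooses $u$ and receives a uniform $s$. In both cases $U_{j+1}=U_j+us^*$, and its law is unchanged if $us^*$ is multiplied by an independent uniform phase $\zeta$.

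Writing $P$ for orthogonal projections, we define

$$R_j=(I-\rho U_j)^{-1},\qquad w_j=P_{\mathcal I_j}R_je_1,\qquad \Theta_j=P_{\mathcal I_j}R_j|_{\mathcal O_j}.$$

The map $\Theta_j$ is a value of the characteristic function of a partial isometry [13]. With the phase inserted, the Sherman–Morrison formula gives

$$R_{j+1}=R_j+\frac{\rho\zeta R_jus^*R_j}{1-\rho\zeta\alpha},\qquad \alpha=s^*\Theta_ju. \tag{7}$$

We also use Jensen's formula: the mean of $\ln|a+\zeta a'|$ over $\zeta$ is $\ln\max\{|a|,|a'|\}$.

**Lemma 3.** *For $j<m$, we have $\|\Theta_j\|\le1$ and $\mathbb E\ln|\det\Theta_j|\ge j\ln\rho$.*

**Proof.** Let $u\in\mathcal O_j$ and $v=R_ju$. Then $v=u+\rho U_jv$ is an orthogonal sum, so

$$\|\Theta_ju\|^2=\|v\|^2-\|U_jv\|^2=\|u\|^2-(1-\rho^2)\|U_jv\|^2\le\|u\|^2.$$

In orthonormal bases that begin with $u$ and $s$, write $\Theta_j=\begin{pmatrix}\alpha&p^*\\ q&D\end{pmatrix}$. By (7), $\Theta_{j+1}=D+\rho\zeta qp^*/(1-\rho\zeta\alpha)$. Hence

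$$(1-\rho\zeta\alpha)\det\Theta_{j+1}=\det\begin{pmatrix}1-\rho\zeta\alpha&-\rho\zeta p^*\\ q&D\end{pmatrix}=\det D-\rho\zeta\det\Theta_j.$$

Since $|\rho\alpha|<1$, Jensen's formula shows that the mean of $\ln|\det\Theta_{j+1}|$ is at least $\ln\rho+\ln|\det\Theta_j|$. Finally, $\Theta_0=I$. □

**Lemma 4.** *For $j\le m/2-1$, we have $\mathbb E\ln\|w_j\|^2\ge4j\ln\rho-2$.*

**Proof.** Suppose that $j+2\le m/2$. Put $m'=m-j$, $w=w_j$ and $a=w-ss^*w$. By (7),

$$(1-\rho\zeta\alpha)w_{j+1}=(1-\rho\zeta\alpha)a+\rho\zeta(s^*w)P_{\mathcal I_{j+1}}\Theta_ju.$$

Let $P$ project onto an $(m'-2)$-dimensional subspace of $\mathcal I_j$ orthogonal to $s$ and $w$. The component of the right side along $a$ is affine in $\zeta$ and equals $\|a\|$ at $\zeta=0$. Its image under $P$ has constant norm on $|\zeta|=1$. The logarithm of $|h(\zeta)|^2$ plus a nonnegative constant is subharmonic for holomorphic $h$. Therefore

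$$\mathbb E_\zeta\ln\|w_{j+1}\|^2\ge\ln\big(\|a\|^2+\rho^2|s^*w|^2\|P\Theta_ju\|^2\big). \tag{8}$$

For a backward query, $\|a\|^2/\|w\|^2$ has the distribution $\mathrm{Beta}(m'-1,1)$. The conditional mean of (8) is thus at least $\ln\|w\|^2-1/(m'-1)$.

For a forward query, the right side of (8) is at least $\ln\|w\|^2+\ln(\rho^2\|P\Theta_ju\|^2)$, and $P$ is fixed before $u$ is drawn. Let $\sigma_1,\dots,\sigma_{m'-2}$ be the largest singular values of $P\Theta_j$. Interlacing and $\|\Theta_j\|\le1$ give $\prod_i\sigma_i\ge|\det\Theta_j|$. Express $u$ in the basis of right singular vectors, and put $S=\sum_{i\le m'-2}|u_i|^2$. By concavity,

$$\ln\|P\Theta_ju\|^2\ge\ln S+\sum_{i\le m'-2}\frac{|u_i|^2}{S}\ln\sigma_i^2.$$

Each weight has mean $1/(m'-2)$. Since $S$ has the distribution $\mathrm{Beta}(m'-2,2)$, we have $\mathbb E\ln S\ge-2/(m'-2)$.

In both cases, Lemma 3 now gives

$$\mathbb E\ln\|w_{j+1}\|^2-\mathbb E\ln\|w_j\|^2\ge2\ln\rho+\frac{2j\ln\rho-2}{m-j-2}\ge4\ln\rho-\frac4m.$$

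Summing from $w_0=e_1$ proves the lemma. □

**Proposition 1.** *Suppose that $G$ contains the complete bipartite graph $K_{2m,2m}$ as a subgraph. There is a random instance on which every method with $t$ products, where $2t+2+\lceil\sqrt\kappa\rceil\le m/2$, satisfies*

$$\mathbb E\ln r\ge-24t/\sqrt\kappa-40.$$

**Proof.** Identify $\mathbb R^{4m}$ with $\mathbb C^m\oplus\mathbb C^m$. Put $z=\tau+1/\tau$, $\rho=\tau^2$ and

$$A=\begin{pmatrix}zI&-(I+U)\\-(I+U)^*&zI\end{pmatrix},\qquad b=\begin{pmatrix}e_1\\0\end{pmatrix}.$$

The real form of $A$ has the required pattern, and its condition number is at most $(z+2)/(z-2)=\kappa$. A product with $A$ costs one forward and one backward query.

With $M=I-\rho U$, the Schur complement of the second diagonal block is $MM^*/(\rho z)$. Let $\hat x_1$ be the first block of $\hat x$, and set $\hat y=M^*\hat x_1/(\rho z)$. Minimizing the error over the second block gives

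$$\|\hat x-A^{-1}b\|_A^2\ge\rho z\|\hat y-y\|^2,\qquad \|A^{-1}b\|_A^2=\rho z\|y\|^2.$$

Thus $r\ge\|\hat y-y\|/\|y\|$.

We extend the method as follows. One backward query computes $\hat y$, and one forward query at $\hat y$ makes $\hat y$ orthogonal to $\mathcal I_{2t+2}$. We then make $J=\lceil\sqrt\kappa\rceil$ forward queries $s_j=w_j/\|w_j\|$, for $j=2t+2,\dots,2t+1+J$. These vectors are orthonormal and orthogonal to $\hat y$, so

$$\|y-\hat y\|^2\ge\sum_j|s_j^*y|^2.$$

Given the first $j$ answers, we may replace $U'$ by $\zeta U'$. Then $s_j^*y$ is holomorphic on $|\zeta|\le1$ and equals $\|w_j\|$ at $\zeta=0$. Hence $\mathbb E\ln|s_j^*y|^2\ge\mathbb E\ln\|w_j\|^2$. The arithmetic–geometric mean inequality and Lemma 4 yield

$$\mathbb E\ln\|y-\hat y\|^2\ge\ln J+4(2t+2+J)\ln\rho-2.$$

Expanding $y=\sum_i\rho^iU^ie_1$ and using phase invariance gives $\mathbb E\|y\|^2=1/(1-\rho^2)\le J$. By (6), $\ln\rho\ge-6/\sqrt\kappa$. It follows that $\mathbb E\ln r^2\ge-48t/\sqrt\kappa-80$. □

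**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $\kappa\ge2$ and $0<\varepsilon\le1/2$, the following hold.*

1. *If $G$ contains $K_{\beta,\beta}$ as a subgraph, then $Q\ge c\min\{\beta,L\}$.*
2. *If $G$ is chordal with clique number $\omega$, then $c\min\{\omega,L\}\le Q\le\min\{\omega,3L\}$.*

**Proof.** Put $m=\lfloor\beta/2\rfloor$. By Lemma 1 we may assume that $m\ge24$. Let $\kappa'=\min\{\kappa,(m/8)^2\}$, and take the method of Lemma 2 with $s=200$. It uses $t=200(Q+1)\le400Q$ products.

If $2t+2+\lceil\sqrt{\kappa'}\rceil>m/2$, then $t>m/8$, and the first claim follows. Otherwise Proposition 1, applied with $\kappa'$, gives

$$\tfrac{400}3\ln(1/\varepsilon)\le24t/\sqrt{\kappa'}+40.$$

Since $40\le\frac{200}3\ln(1/\varepsilon)$, we obtain $Q\ge\sqrt{\kappa'}\ln(1/\varepsilon)/144\ge c\min\{\beta,L\}$.

The second claim follows by taking $\beta=\lfloor\omega/2\rfloor$ and using Lemma 1. □

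## 4. The Optimal Rate for Arbitrary Patterns

A graph of large degeneracy may have no cycle of length four, and then Theorem 1 gives no useful bound. We handle such graphs by tracking the conditional entropy of the solution. Recursions for the information gained per query appear in [9] for dense spiked matrices. Our recursion uses two density formulas of Kac–Rice type [14], both of which are changes of variables.

**Assumption 1.** *The graph $G$ is $k$-regular on $n$ vertices, $t\ge1$, $0<\lambda\le1/2$, and*

$$k\ge C_0\big(\kappa t\ln(n/\lambda)\big)^{12},$$

*where $C_0$ is a sufficiently large absolute constant.*

Under this assumption, the quantity

$$\eta=\kappa^2k^{-1/6}+\kappa(t/k)^{1/2}+(t/k)^{1/10}\ln(\kappa n/\lambda)$$

satisfies $t\eta\le1$. Since $n>k$, we also have $n\eta\ge\max\{\sqrt n,\ln(\kappa n)\}$.

Let $N=nk/2$. For $\theta\in\mathbb R^N$ indexed by the edges, let $W=W(\theta)$ be the symmetric matrix with entries $\theta_{ij}/\sqrt k$ on the edges and zeros elsewhere. Then $\|W\|_F^2=2\|\theta\|^2/k$. Under the standard Gaussian measure $\gamma$ we have $\mathbb E_\gamma W^2=I$.

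We use two published estimates. The first is the norm bound of Bandeira and van Handel [15]. For $0<a\le1/2$,

$$\mathbb E_\gamma\|W\|\le(1+a)\Big(2+6\sqrt{\frac{\ln n}{k\ln(1+a)}}\Big). \tag{9}$$

The second is the resolvent comparison of Bandeira, Boedihardjo and van Handel [16]. Let $\nu$ be the semicircle law on $[-2,2]$, and put $m(\zeta)=\int(\zeta-u)^{-1}d\nu(u)$ and $\Phi(\zeta)=\int\ln|\zeta-u|\,d\nu(u)$. Here the covariance of the entries of $W$ has norm $2/k$, and the associated free model has law $\nu$. Thus, for $y=\operatorname{Im}\zeta>0$,

$$\Big|\tfrac1n\mathbb E_\gamma\operatorname{tr}(\zeta I-W)^{-1}-m(\zeta)\Big|\le\frac C{ky^5},\qquad \Big|\tfrac1n\mathbb E_\gamma\ln|\det(\zeta I-W)|-\Phi(\zeta)\Big|\le\frac C{ky^4}. \tag{10}$$

The second inequality follows from the first by integration along a vertical line.

We now define the random instance. Put $\delta=1/(\kappa t)$ and $z=(1+\delta)(\tau+1/\tau)$. In this section, $\rho\in(0,1)$ is defined by $\rho+1/\rho=z$. The standard semicircle formulas are

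$$m(z)=\rho,\qquad\Phi(z)=\rho^2/2-\ln\rho,\qquad\Phi(iy)\ge\Phi(0)=-1/2.$$

Let $\chi$ equal $1$ on $[0,2+\delta]$, vanish on $[2+2\delta,\infty)$, and be linear in between. Set $w(\theta)=\chi(\|W(\theta)\|)^2$ and $Z=\int w\,d\gamma$. Draw $\theta$ from the law $Z^{-1}w\,d\gamma$. Draw independent standard Gaussian vectors $b,\xi\in\mathbb R^n$, and put

$$A=zI-W,\qquad x=A^{-1}(b+\lambda\xi).$$

The instance is $(A,b)$. The vector $\xi$ is used only in the analysis, where it keeps the entropies finite.

**Lemma 5.** *Under Assumption 1, the following hold.*

1. *$(4/\kappa)I\preceq A\preceq12I$, and the condition number of $A$ is at most $\kappa$.*
2. *$\rho\ge1/9$ and $t\ln\rho\ge t\ln\tau-1$.*
3. *$Z\ge1/2$ and $\mathbb E\|\nabla\ln w\|^2\le1$.*
4. *$\mathbb E\ln\det A\le n(\rho^2/2-\ln\rho+C\eta)$ and $\mathbb E\operatorname{tr}(A^{-1}W)\ge n(\rho^2-C\eta)$.*

**Proof.** Part 1 follows from $\|W\|\le2+2\delta$, $\tau+1/\tau=2(\kappa+1)/(\kappa-1)$ and $z\le9$.

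For part 2, note that $\rho\ge1/z$ and $\ln(1/\rho)=\operatorname{arcosh}(z/2)$. The mean value theorem gives $\ln(\tau/\rho)\le\delta(\kappa+1)/(2\sqrt\kappa)\le1/t$.

Taking $a=\delta/8$ in (9) gives $\mathbb E_\gamma\|W\|\le2+\delta/2$. The function $\|W(\theta)\|$ is $\sqrt{2/k}$-Lipschitz, so Gaussian concentration gives $Z\ge1/2$. Moreover,

$$\mathbb E\|\nabla\ln w\|^2=4Z^{-1}\mathbb E_\gamma\|\nabla\chi(\|W\|)\|^2\le16/(k\delta^2)\le1.$$

For part 4, let $y=k^{-1/6}$ and $\zeta=z+iy$. Since $A\succ0$,

$$\ln\det A\le\ln|\det(\zeta I-W)|,\qquad\operatorname{tr}A^{-1}\ge\operatorname{Re}\operatorname{tr}(\zeta I-W)^{-1}.$$

By the Gaussian Poincaré inequality, each right side has standard deviation at most $y^{-2}\sqrt{2n/k}$ under $\gamma$. The law of $\theta$ is at most $2\gamma$, so the two means differ from their Gaussian means by at most $Cn\eta$. Since $z-2\ge4/\kappa$, both $|\Phi(\zeta)-\Phi(z)|$ and $|m(\zeta)-m(z)|$ are at most $\kappa^2y$. Now apply (10), together with $A^{-1}W=zA^{-1}-I$ and $z\rho-1=\rho^2$. □

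Fix a deterministic method with $t$ products. Let $T_j$ consist of $b$ and the first $j$ answers, and let $T_{-1}$ be empty. The subspace

$$V_j=\{\theta'\in\mathbb R^N:\ W(\theta')v_i=0\text{ for all }i\le j\}$$

has codimension at most $nj$. It is determined by $T_{j-1}$, before the $j$th answer is received.

For a subspace $V\subseteq\mathbb R^N$ and a fixed vector $x$, let $\Gamma_V(x)$ be the covariance matrix of $W(\theta')x+\lambda\xi'$, where $(\theta',\xi')$ is standard Gaussian on $V\times\mathbb R^n$. Writing $h$ for differential entropy, define

$$H_j=h(x\mid T_j),\qquad D_j=\tfrac12\mathbb E\ln\det\big(2\pi e\,\Gamma_{V_j}(x)\big).$$

These quantities are finite because $\lambda>0$ and $\mathbb E\|x\|^2\le\kappa^2n$. The next two lemmas compare $H_j$ with $D_j$, and $D_j$ with $H_{j-1}$.

**Lemma 6.** *Under Assumption 1, $H_j\ge D_j+n\ln\rho-Cn\eta$ for $0\le j\le t$.*

**Proof.** Put $g=(\theta,\xi)$, $\mathcal V=V_j\times\mathbb R^n$ and $T=T_j$. Let $\gamma_T$ be the standard Gaussian measure conditioned on the affine space $g+\mathcal V$. Each answer is a linear function of $g$ chosen from the earlier data. By induction and Fubini's theorem, the law of $g$ given $T$ is therefore proportional to $w\,d\gamma_T$.

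Let $\Lambda_xg=W(\theta)x+\lambda\xi$, so that $x$ is determined by $\Lambda_xg=zx-b$. For fixed $x$, let $q_x$ be the density of $\Lambda_xg$ under $\gamma_T$. Let $\gamma_{T,x}$ be $\gamma_T$ conditioned on $\Lambda_xg=zx-b$. The substitution $\xi=(Ax-b)/\lambda$ has Jacobian $\lambda^{-n}\det A$. It shows that the density of $x$ given $T$ is

$$p(x\mid T)=q_x(zx-b)\,\frac{\int w\det A\,d\gamma_{T,x}}{\int w\,d\gamma_T}. \tag{11}$$

It also shows that the law of $g$ given $(T,x)$ is proportional to $w\det A\,d\gamma_{T,x}$.

Put $\mathcal V'=\mathcal V\cap\ker\Lambda_x$ and $\Pi=P_{\mathcal V}-P_{\mathcal V'}$, a projection of rank $n$. The Gaussian density in (11) satisfies

$$-\ln q_x(zx-b)=\tfrac12\ln\det\big(2\pi\Gamma_{V_j}(x)\big)+\tfrac12\|\Pi g\|^2.$$

Relative entropy is nonnegative and $w\le1$, so

$$\ln\int w\det A\,d\gamma_{T,x}\le\mathbb E[\ln\det A\mid T,x].$$

The law of $T$ has density $Z^{-1}\int w\,d\gamma_T$ with respect to its law for Gaussian $\theta$. For the same reason, $\mathbb E\ln\int w\,d\gamma_T\ge\ln Z$. With $\mathcal E=\mathbb E\|\Pi g\|^2$, formula (11) gives

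$$H_j\ge D_j+\tfrac12(\mathcal E-n)-\mathbb E\ln\det A-\ln2. \tag{12}$$

We claim that $\mathcal E\ge n(1+\rho^2-C\eta)$. We may assume that $\mathcal E\le2n$.

Suppose that $g$ has density proportional to $\varphi(g)e^{-\|g\|^2/2}$ on an affine space with direction $\mathcal U$, where $\varphi$ is bounded and Lipschitz. Integration by parts gives

$$\mathbb E\|P_{\mathcal U}g\|^2=\dim\mathcal U+\mathbb E\langle P_{\mathcal U}g,\nabla\ln\varphi\rangle.$$

Apply this to $(\mathcal V,w)$ given $T$, and to $(\mathcal V',w\det A)$ given $(T,x)$. The full gradients exist almost surely, since $g$ has a density. Subtracting the two identities gives

$$\mathcal E=n+\mathbb E\langle\Pi g,\nabla\ln w\rangle+\mathbb E\operatorname{tr}\big(A^{-1}W(P_{\mathcal V'}g)\big), \tag{13}$$

where $W$ acts on the first component of its argument.

By Lemma 5, the middle term is at most $\sqrt{2n}$ in absolute value. For Gaussian $\theta$, each answer adds at most $n$ to $\mathbb E\|g-P_{\mathcal V}g\|^2$. For our law this mean is therefore at most $2nt$, and

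$$\mathbb E\|g-P_{\mathcal V'}g\|^2\le2nt+2n.$$

Also, $|\operatorname{tr}(A^{-1}W(g'))|\le\kappa\sqrt{n/k}\,\|g'\|$ for every $g'$. The last term of (13) thus differs from $\mathbb E\operatorname{tr}(A^{-1}W)$ by at most $2\kappa n\sqrt{t/k}$. Lemma 5 now proves the claim.

Substitute the claim and the bound for $\mathbb E\ln\det A$ into (12). The two terms $n\rho^2/2$ cancel, and the lemma follows. □

**Lemma 7.** *Under Assumption 1, for every subspace $V\subseteq\mathbb R^N$ of codimension at most $nt$, there is a probability density $p_V$ on $\mathbb R^n$ such that, for all $x$,*

$$-\ln p_V(x)\le\tfrac12\ln\det\big(2\pi e\,\Gamma_V(x)\big)+Cn\eta+\frac{\|x\|^2}{\kappa^2n}.$$

*Consequently, $H_{j-1}\le D_j+Cn\eta$ for $0\le j\le t$.*

**Proof.** Let $\Omega=W(\theta')$, where $\theta'$ is standard Gaussian on $V$. Let $\Xi$ be an independent $n\times(n+1)$ standard Gaussian matrix, and put

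$$\mu=\lambda/(\kappa n),\qquad\tilde B=[\Omega,0]+\mu\Xi,\qquad\tilde x=(x,1).$$

Let $B$ consist of the first $n$ columns of $\tilde B$. Almost surely, $\tilde B\tilde x=0$ has exactly one solution $x$. We take $p_V$ to be its density. Changing variables from the last column of $\tilde B$ to $x$ gives

$$p_V(x)=\det(2\pi\Sigma_x)^{-1/2}\;\mathbb E\big[\,|\det B|\ \big|\ \tilde B\tilde x=0\big]. \tag{14}$$

Here $\Sigma_x$ is the covariance matrix of $\tilde B\tilde x$, and

$$\Sigma_x=\Gamma_V(x)-\lambda^2I+\mu^2(1+\|x\|^2)I\preceq\Big(1+\frac{\|x\|^2}{\kappa^2n^2}\Big)\Gamma_V(x). \tag{15}$$

Fix $x$ and condition on $\tilde B\tilde x=0$. Let $u=\tilde x/\|\tilde x\|$, and let the columns of $Y$ be an orthonormal basis of $u^\perp$. Then

$$|\det B|=(1+\|x\|^2)^{-1/2}\,|\det(K+\mu\Xi Y)|,\qquad K=[\Omega,0]Y. \tag{16}$$

The conditioning involves only $\Omega$ and $\Xi u$. Hence $\Xi Y$ remains standard Gaussian and independent of $K$.

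Given $K$, rotate it to diagonal form, with singular values $\sigma_i$. The determinant is affine in each entry, so averaging first over the off-diagonal noise gives

$$\mathbb E\big[\,|\det(K+\mu\Xi Y)|\ \big|\ K\big]\ge\prod_i\mathbb E|\sigma_i+\mu G_i|\ge\prod_i\max\{\sigma_i,\mu/2\}, \tag{17}$$

where the $G_i$ are standard normal variables.

We next compare $K$ with an unconditioned Gaussian matrix $W$. After conditioning, $\theta'$ is centered Gaussian, with covariance at most $I$ and trace at least $N-n(t+1)$. Adding an independent Gaussian vector completes it to a standard Gaussian $\theta$. The matrix $K$ has the same singular values as $[\Omega,0](I-uu^T)$, and $\mathbb E\|[\Omega,0]u\|^2\le1$. Mirsky's inequality for ordered singular values gives

$$\mathbb E\sum_i\big(\sigma_i-\sigma_i(W)\big)^2\le4n(t+1)/k+2\le10nt/k. \tag{18}$$

Put $y=(t/k)^{1/5}$ and $\ell=\ln(4/\mu)$, and define

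$$F(\sigma)=\tfrac12\ln(\sigma^2+y^2)-\frac y2-\frac{2\ell y}{\sigma^2+y}.$$

Considering $\sigma\ge\sqrt y$ and $\sigma<\sqrt y$ separately shows that $F(\sigma)\le\ln\max\{\sigma,\mu/2\}$. Applying (10) at $iy$ and $i\sqrt y$ gives

$$\mathbb E\sum_iF(\sigma_i(W))\ge-n/2-Cn\ell\sqrt y.$$

The function $F$ is $(3\ell/y)$-Lipschitz. By (18), replacing $\sigma_i(W)$ by $\sigma_i$ changes this mean by at most $10n\ell y^{3/2}$. Since $\ell\sqrt y\le C\eta$, Jensen's inequality shows that the mean of (17) is at least $\exp(-n/2-Cn\eta)$.

Combine this bound with (14)–(16) and with

$$\tfrac12\ln(1+\|x\|^2)\le\ln(\kappa n)+\frac{\|x\|^2}{2\kappa^2n}.$$

This proves the first assertion. For the second, recall that $V_j$ is determined by $T_{j-1}$. Gibbs' inequality therefore gives $H_{j-1}\le-\mathbb E\ln p_{V_j}(x)$, and $\mathbb E\|x\|^2\le\kappa^2n$. □

**Proposition 2.** *There is an absolute constant $C_1\ge1$ such that, under Assumption 1, every method with $t$ products satisfies, on the above random instance,*

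$$\mathbb E\ln(r^2+\lambda^2)\ge2\ln\frac{\tau^t}{C_1\kappa}.$$

**Proof.** Lemmas 6 and 7 give $H_j\ge H_{j-1}+n\ln\rho-Cn\eta$. The recursion starts from

$$H_{-1}\ge h(x\mid\theta,\xi)=h(b)-\mathbb E\ln\det A\ge-Cn.$$

Using $t\eta\le1$ and Lemma 5, we obtain $H_t\ge n(t\ln\tau-C)$.

The output $\hat x$ is determined by $T_t$. Put $v=x-\hat x$, and apply Gibbs' inequality with the density proportional to $(\|v\|^2+n\lambda^2)^{-(n+1)/2}$. Its normalizing integral is $\pi^{(n+1)/2}/\big(\lambda\sqrt n\,\Gamma(\frac{n+1}2)\big)$. By Stirling's formula,

$$H_t\le\frac{n+1}2\,\mathbb E\ln\big(\|v\|^2/n+\lambda^2\big)+Cn+\ln(1/\lambda).$$

Since $\ln(1/\lambda)\le n$, it follows that $\mathbb E\ln(\|v\|^2/n+\lambda^2)\ge2t\ln\tau-C$.

Finally, Lemma 5 gives $\|v\|\le\frac\kappa4(r\|b\|+\lambda\|\xi\|)$. Hence

$$\frac{\|v\|^2}n+\lambda^2\le(r^2+\lambda^2)\Big(1+\frac{\kappa^2(\|b\|^2+\|\xi\|^2)}{16n}\Big).$$

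The last factor has mean at most $\kappa^2$. Taking logarithms and expectations completes the proof. □

**Theorem 2.** *There are absolute constants $C,c>0$ such that the following hold for every graph $G$ on $n\ge3$ vertices with degeneracy $d$, and every $\kappa\ge2$.*

1. *If $t\ge1$ and $d\ge(\kappa t\ln n)^C$, then every randomized method with $t$ products has an instance on which*
$$(\mathbb Er^2)^{1/2}\ge\frac1{C\kappa}\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^t.$$
2. *For every $0<\varepsilon\le1/2$,*
$$c\min\{d^{\,c}/\ln n,\ L\}\le Q\le\min\{d+1,\ 3L\}.$$

**Proof.** Pyber [17] proved that a graph with $n'$ vertices and at least $Ck^2n'\ln n'$ edges contains a $k$-regular subgraph. Our graph has a subgraph of minimum degree $d$. It therefore contains a $k$-regular subgraph whenever $d\ge Ck^2\ln n$. We apply Proposition 2 to this subgraph.

For part 1, take $\lambda=\tau^t/(2C_1\kappa)$. Then $\ln(n/\lambda)\le C\kappa t\ln n$, so the hypothesis on $d$ allows us to meet Assumption 1. Jensen's inequality and Proposition 2 give $\mathbb Er^2+\lambda^2\ge4\lambda^2$, averaged over the instance and the seed. Some instance thus has $\mathbb Er^2\ge\lambda^2$.

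For part 2, the upper bound is Lemma 1. Take the method of Lemma 2 with

$$s=\Big\lceil\frac{3\ln(2C_1\kappa)}{\ln(1/\varepsilon)}\Big\rceil,\qquad t=s(Q+1),\qquad\lambda=\varepsilon^s.$$

By Lemma 1, each of $\kappa$, $t$ and $\ln(1/\lambda)$ is at most $CL^2$. Hence Assumption 1 can be met if $d\ge(2L\ln n)^{C_2}$, for an absolute constant $C_2$. In that case Proposition 2 and Lemma 2 give

$$t\ln(1/\tau)\ge\tfrac{2s}3\ln(1/\varepsilon)-\ln(2C_1\kappa)\ge\tfrac s3\ln(1/\varepsilon).$$

By (6), $Q+1\ge L/9$, and so $Q\ge L/18$.

It remains to consider $L>L_0:=d^{1/C_2}/(2\ln n)$. If $L_0<1$, then $Q\ge1>L_0$. Otherwise, decrease $\kappa$ and increase $\varepsilon$ within their allowed ranges until $L=L_0$. This cannot increase $Q$, so $Q\ge L_0/18$. □

## 5. Conclusions

We have bounded what a known sparsity pattern and exact Hessian–vector products can achieve in computing a Newton step. For chordal patterns, no randomized method improves on the better of CG and full recovery by more than an absolute constant, for any $\kappa\ge2$ and $\varepsilon\le1/2$. For arbitrary patterns, the exact CG rate is optimal while $d\ge(\kappa t\ln n)^C$. In these regimes, an advantage of a sparse quasi-Newton method must come from special instances, constant factors, cheaper arithmetic, or the reuse of information across Newton steps.

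The result for arbitrary patterns is not complete. Its exponents are large and have not been optimized, and we do not know whether $d^c/\ln n$ in Theorem 2 can be replaced by $d$.

## References

1. Toint, P.L. On sparse and symmetric matrix updating subject to a linear equation. *Math. Comput.* **1977**, *31*, 954–961.
2. Yamashita, N. Sparse quasi-Newton updates with positive definite matrix completion. *Math. Program.* **2008**, *115*, 1–30.
3. Dai, Y.H.; Yamashita, N. Analysis of sparse quasi-Newton updates with positive definite matrix completion. *J. Oper. Res. Soc. China* **2014**, *2*, 39–56.
4. Cao, H.; An, X. A sparse quasi-Newton method based on automatic differentiation for solving unconstrained optimization problems. *Symmetry* **2021**, *13*, 2093.
5. Greenbaum, A. *Iterative Methods for Solving Linear Systems*; SIAM: Philadelphia, PA, USA, 1997.
6. Powell, M.J.D.; Toint, P.L. On the estimation of sparse Hessian matrices. *SIAM J. Numer. Anal.* **1979**, *16*, 1060–1074.
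7. Musco, C.; Ramesh, I. Nearly instance optimal sparse matrix approximation from matrix-vector products. *arXiv* **2026**, arXiv:2606.12179.
8. Nemirovski, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, NY, USA, 1983.
9. Simchowitz, M.; El Alaoui, A.; Recht, B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *Proceedings of STOC*, 2018.
10. Braverman, M.; Hazan, E.; Simchowitz, M.; Woodworth, B. The gradient complexity of linear regression. In *Proceedings of COLT*, 2020.
11. Chewi, S.; de Dios Pont, J.; Li, J.; Lu, C.; Narayanan, S. Query lower bounds for log-concave sampling. *J. ACM* **2024**, *71*.
12. Dereziński, M.; Epperly, E.N.; Meyer, R.A. The matrix-vector complexity of $Ax=b$. *arXiv* **2026**, arXiv:2602.04842.
13. Sz.-Nagy, B.; Foias, C. *Harmonic Analysis of Operators on Hilbert Space*; North-Holland: Amsterdam, The Netherlands, 1970.
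14. Azaïs, J.-M.; Wschebor, M. *Level Sets and Extrema of Random Processes and Fields*; Wiley: Hoboken, NJ, USA, 2009.
15. Bandeira, A.S.; van Handel, R. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* **2016**, *44*, 2479–2506.
16. Bandeira, A.S.; Boedihardjo, M.T.; van Handel, R. Matrix concentration inequalities and free probability. *Invent. Math.* **2023**, *234*, 419–487.
17. Pyber, L. Regular subgraphs of dense graphs. *Combinatorica* **1985**, *5*, 347–349.
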